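# The Price of Strategyproofness for Flexible-Voter Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible-voter representation (FVR) bounds the fraction of voters who approve at least an $s$-fraction of the candidates and yet approve no winner. With $k$ winners, the best possible bound is $(1-s)^k$. We determine the best bound for deterministic rules under which no unrepresented voter can gain a representative by misreporting. In the worst case over the numbers of voters and candidates, it is exactly $\frac{1}{1+ks}$, for every $k$ and $s$. Hence approval voting (for $k=1$) and the Chamberlin–Courant rule are optimal among all such rules, with no assumption of anonymity, neutrality, efficiency, or consistency. If voters must also be unable to increase their number of representatives, we show that the bound is at least $1/2$ for every $k$ and $s<1$, which is tight as $s\to1$.

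## 1 Introduction

A voting rule that protects groups of voters can only do so on the basis of their ballots. If the protection depends on what a voter reports, she may be tempted to report whatever earns the most of it. It is therefore natural to ask how much protection can be offered while keeping honest voting optimal.

One form of protection is the proportional veto principle of Moulin [1981]. Halpern, Procaccia, and Suksompong [2025] adapted it to approval ballots under the name *flexible-voter representation (FVR)*. A voter is *$s$-flexible* if she approves at least an $s$-fraction of the candidates, and the aim is to leave few such voters without an approved winner. For a single winner, Halpern et al. showed that approval voting may leave a $\frac1{1+s}$-fraction of the electorate in this position. The optimal fraction is $1-s$, and it is attained by giving weight $\frac1{1-f}$ to a voter who approves an $f$-fraction of the candidates. With $k$ winners, the optimal fraction drops to $(1-s)^k$.

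Part of their motivation was that rewarding flexibility could encourage consensus. However, flexibility can be feigned. Suppose that there are four candidates $a,b,c,d$, three voters approve only $a$, and two approve only $b$. The optimal rule chooses $a$. If one supporter of $b$ reports $\{b,c,d\}$ instead, her weight triples and $b$ wins. Approval voting cannot be manipulated in this way [Brams and Fishburn, 1978]. Is its weaker guarantee the unavoidable price?

One might argue that a strategyproof rule must ignore flexibility, since voters would otherwise pad their ballots. This argument is incomplete. Strategyproofness limits how a ballot affects the voter who casts it, but it lets the ballot decide between outcomes that she regards as equally good. A rule can thus use one voter's flexibility for the benefit of another, and FVR asks only that *some* member of each large flexible group be served. We show that no scheme of this kind, however intricate, improves the worst-case guarantee.

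### 1.1 Overview of Results

All rules in this paper are deterministic. Our lower bounds use instances with many voters and many candidates.

In Section 2, we consider single-winner voting. We prove that every strategyproof rule $R$ has $\mathrm{FVR}(R,s)\ge\frac1{1+s}$ for every $s$. Approval voting is therefore an optimal strategyproof rule at all flexibility thresholds simultaneously.

In Section 3, we turn to committees of size $k$. As in the model of Halpern et al., a voter is satisfied if she approves at least $t$ members, and we call a rule *$t$-strategyproof* if an unsatisfied voter cannot become satisfied by misreporting. Our main result is that for $t=1$, the optimal guarantee of such rules is exactly
$$\frac1{1+ks},$$
and that the rule of Chamberlin and Courant [1983] attains it. Strategyproofness thus replaces exponential decay in $k$ by decay of order $1/k$. With ten seats and $s=1/2$, the guarantee deteriorates from $1/1024$ to $1/6$. For general $t$, we place the optimum between $\frac t{t+2ks}$ and $\frac{6t^2}{ks}$.

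We then consider rules that are $t$-strategyproof for all $t$ at once, so that no voter can increase her number of representatives. Every such rule can leave nearly half of the voters unrepresented, even though they approve all but $k+k^2\log_2m$ of the $m$ candidates. In particular, no committee size brings the guarantee below $1/2$.

### 1.2 Additional Discussion

Approval voting has been characterized using strategyproofness together with further axioms, such as consistency across electorates [Brandl and Peters, 2022]. We assume strategyproofness alone, and obtain optimality rather than uniqueness.

For committees, the closest work is that of Delemazure et al. [2023] on party-approval elections. They introduced $1$-strategyproofness under the name *strategyproofness for unrepresented voters*. They showed that Chamberlin–Courant is the only Thiele rule combining it with a weak representation axiom. Our lower bound covers all rules.

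For the stronger notion, Peters [2018] proved that strategyproofness and weak efficiency are incompatible with guaranteeing a seat to parties of $n/k$ out of $n$ voters, when $k\ge3$ divides $n$. Delemazure et al. proved a related result for anonymous party-approval rules. Our Theorem 3.4 needs neither efficiency nor anonymity and applies to groups of nearly $n/2$ voters. On the other hand, it needs more candidates and voters, and it uses a stronger form of strategyproofness than Peters does.

Several of our tools have precedents. We study the outcomes that a group can obtain, as in the option-set method of Barberà and Peleg [1990], and we change ballots one voter at a time, as Peters does. Lemma 2.4 uses a hierarchy of scales in the spirit of Shelah's [1988] proof of the Hales–Jewett theorem. Our reduction to anonymous rules builds on the theory of sharp thresholds [Russo, 1982; Kahn et al., 1988], which Kalai and Mossel [2015] applied to voting with several alternatives.

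## 2 Single-Winner Voting

### 2.1 Preliminaries

Let $[x]:=\{1,\dots,x\}$. An instance consists of voters $N=[n]$, candidates $M=[m]$, and a ballot $A_i\subseteq M$ for each voter $i$. For $s\in(0,1)$, voter $i$ is *$s$-flexible* if $|A_i|\ge sm$. A rule chooses one candidate in every instance. We write $\mathrm{FVR}(R,s)$ for the supremum, over all instances, of the fraction of voters who are $s$-flexible and disapprove the candidate chosen by $R$.

A rule is *anonymous* if permuting the ballots among the voters never changes the outcome. It is *strategyproof* if a voter who disapproves the winner cannot obtain an approved winner by changing her ballot. Equivalently:

**(S)** If the winner belongs to a set $D$ and some voters change their ballots to $D$, then the new winner also belongs to $D$.

For one voter, (S) is the definition applied to a voter whose true ballot is $D$. For several voters, we change their ballots one at a time.

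**Example 2.1.** Consider a majority vote between two fixed candidates $a$ and $b$, with ties broken for $a$. A voter who approves exactly one of them is counted for that candidate. Any other voter is counted for $a$ if she is $1/2$-flexible, and for $b$ otherwise. This rule is strategyproof, since the latter voters are indifferent. Yet it responds to flexibility, and withdrawing an approval from a third candidate can change its outcome.

### 2.2 Lower Bound

Approval voting with a fixed tie-breaking order is strategyproof and has guarantee $\frac1{1+s}$ [Halpern et al., 2025]. We show that this cannot be improved.

**Theorem 2.2.** *For any strategyproof rule $R$ and any $s\in(0,1)$, we have $\mathrm{FVR}(R,s)\ge\frac1{1+s}$.*

The proof relies on two lemmas. The first lets us assume anonymity. It is the case $k=1$ of Lemma 3.1, whose proof is in Appendix A.

**Lemma 2.3.** *Let $R$ be strategyproof, and fix $m$, $n_0$, and $\varepsilon\in(0,1)$. There is an anonymous strategyproof rule $R'$ for $n_0$ voters and $m$ candidates with the following property. For each instance of $R'$, there is an instance with the same candidates on which $R$ gives the same outcome, and in which the share of each ballot is at least $1-\varepsilon$ times its original share.*

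The second lemma resolves a circularity. We would like each group of flexible voters to disapprove every candidate that it could get elected, provided that there are few such candidates. However, as Example 2.1 suggests, deleting candidates from one group's ballots may give another group new options, and deleting those may in turn affect the first group.

In the lemma, the sets $B_j$ will form the ballots of the flexible voters, and the family $\mathcal O_{j,I}$ will describe the options of the $j$-th group. The sets $Y_\ell$ are alternative ballots for the remaining voters. The conclusion is that each group's options are either avoided, or so plentiful that every unused $Y_\ell$ contains one. We allow options of size $t$ for later use.

**Lemma 2.4.** *For all positive integers $v,L,t$ and all $\varepsilon\in(0,1)$, there is $m_0$ such that the following holds for $m\ge m_0$. For each $j\in[v]$ and $I\subseteq[L]$, let $\mathcal O_{j,I}$ be a family of $t$-subsets of $M$ that depends, in an arbitrary way, on sets $(B_h)_{h\ne j}$ and $(Y_\ell)_{\ell\in I}$. Then one can choose pairwise disjoint sets $B_1,\dots,B_v,Y_1,\dots,Y_L\subseteq M$ such that, for all $j$ and $I$:*

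1. *$|B_j|\ge(1-\varepsilon)m/v$;*
2. *if $B_j$ contains a member of $\mathcal O_{j,I}$, then so does $Y_\ell$ for every $\ell\in[L]\setminus I$.*

*Proof.* We split the candidates into $v$ parts of equal size and cut each part into blocks. Earlier parts are cut far more finely than later ones, so each part can allow for all possible decisions about later parts.

Let $\delta:=\varepsilon/(6L)$. For $j=v,v-1,\dots,1$, define
$$S_j:=2^L\prod_{h>j}(L+2)^{b_h},$$
and choose positive integers $\sigma_j$ and $b_j$ such that
$$L\,S_j\,(1-\delta^t)^{\sigma_j}<\tfrac12\qquad\text{and}\qquad t\,\sigma_jS_j\le\varepsilon b_j/3.$$
For large $m$, there are disjoint parts $P_1,\dots,P_v\subseteq M$ whose common size is at least $(1-\varepsilon/3)m/v$ and is divisible by every $b_j$. Cut $P_j$ into $b_j$ blocks of equal size.

Each block will receive one of $L+2$ labels: a number in $[L]$, *kept*, or *discarded*. The set $Y_\ell$ will be the union of the blocks labeled $\ell$ across all parts, and $B_j$ will be the union of the kept blocks of $P_j$. We label the parts in the order $P_1,\dots,P_v$.

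Suppose that $P_1,\dots,P_{j-1}$ have been labeled. A *scenario* consists of a labeling of $P_{j+1},\dots,P_v$ and a set $I\subseteq[L]$, so there are $S_j$ scenarios. Independently for each block of $P_j$, assign each label $\ell\in[L]$ with probability $\delta$, and otherwise leave the block blank.

Fix a scenario and reveal the sets $Y_\ell\cap P_j$ for $\ell\in I$. This determines $\mathcal O_{j,I}$, since that family depends neither on $B_j$ nor on $Y_\ell$ for $\ell\notin I$. Call a member of the family *free* if it lies in $P_j$ and meets no block with a label in $I$. Using only the revealed information, choose a maximal collection of free members such that no two meet a common block. Call the scenario *rich* if the collection has at least $\sigma_j$ members, and *poor* otherwise.

Fix $\ell\notin I$. Conditioned on the revealed information, each remaining block of $P_j$ has label $\ell$ independently with probability at least $\delta$. Hence the members of the collection lie in $Y_\ell$ independently, each with probability at least $\delta^t$. The probability that the scenario is rich but $Y_\ell$ contains no member is therefore at most $(1-\delta^t)^{\sigma_j}$. By a union bound, with probability greater than $1/2$, this happens for no scenario and no $\ell$.

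By Markov's inequality, with probability at least $1/2$, at most $\varepsilon b_j/3$ blocks receive a number. Fix an outcome with both properties. Discard each blank block that meets a member of the collection of some poor scenario, and keep the other blank blocks. At most $t\sigma_jS_j\le\varepsilon b_j/3$ blocks are discarded, so
$$|B_j|\ge(1-2\varepsilon/3)|P_j|\ge(1-\varepsilon)m/v.$$

Once all parts are labeled, suppose that $B_j$ contains a member $E$ of $\mathcal O_{j,I}$. The actual labeling of the later parts, together with $I$, is one of the scenarios considered for $P_j$, and $E$ is free in this scenario. If the scenario were poor, no member of its collection would meet a kept block, so we could add $E$ to the collection. This contradicts maximality. The scenario is therefore rich, and every $Y_\ell$ with $\ell\notin I$ contains a member of $\mathcal O_{j,I}$. ∎

*Proof of Theorem 2.2.* Take positive integers $u\le v$ with $u/v>s$, and choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)u/v\ge s$. Let $L=v+1$ and $t=1$, and let $m$ be large enough for Lemma 2.4. We first consider an anonymous strategyproof rule for $v+u$ voters and $m$ candidates.

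Place voters $1,\dots,v$ on a circle, and let $T_j$ consist of the $u$ consecutive voters starting at $j$. Let $G$ be the group of the other $u$ voters. Given sets $B_1,\dots,B_v$, define the *standard ballot* of voter $i\in[v]$ as
$$\bigcup_{j:\,i\in T_j}B_j.$$
Let $\mathcal O_{j,\{\ell\}}$ consist of all sets $\{b\}$ such that $b$ wins when $T_j$ votes $\{b\}$, $G$ votes $Y_\ell$, and the other voters cast their standard ballots. The standard ballots outside $T_j$ do not involve $B_j$, so this family does not depend on $B_j$. Let $\mathcal O_{j,I}$ be empty when $|I|\ne1$, and apply Lemma 2.4. Every standard ballot then contains at least $(1-\varepsilon)um/v\ge sm$ candidates.

For $\ell\in[L]$, consider the instance in which voters $1,\dots,v$ cast their standard ballots and $G$ votes $Y_\ell$. We claim that for some $\ell$, the winner lies in none of the sets $B_j$.

Suppose not. Since $L>v$, two distinct indices $\ell,\ell'$ yield winners in the same set $B_j$. By (S), each of these candidates still wins if $T_j$ votes for it alone. Thus $B_j$ contains a member of $\mathcal O_{j,\{\ell\}}$ and a member of $\mathcal O_{j,\{\ell'\}}$. By Lemma 2.4, $Y_{\ell'}$ contains a member of the first family, and $Y_\ell$ contains a member of the second. Applying (S) again, with standard ballots outside $T_j\cup G$, we find that:

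- if $G$ votes $Y_\ell$ and $T_j$ votes $Y_{\ell'}$, then the winner is in $Y_{\ell'}$;
- if $G$ votes $Y_{\ell'}$ and $T_j$ votes $Y_\ell$, then the winner is in $Y_\ell$.

Since $|G|=|T_j|$, anonymity implies that these two instances have the same winner. But $Y_\ell\cap Y_{\ell'}=\emptyset$, a contradiction.

Hence, in some instance, $v$ of the $v+u$ voters are $s$-flexible and disapprove the winner. Applying Lemma 2.3 with its error parameter tending to $0$, we get $\mathrm{FVR}(R,s)\ge\frac v{v+u}$ for every strategyproof rule $R$. Letting $u/v$ decrease to $s$ completes the proof. ∎

## 3 Multi-Winner Voting

### 3.1 Preliminaries

A *$k$-committee rule* chooses a set $W$ of $k$ candidates in each instance with $m>k$. For $t\in[k]$, voter $i$ *$t$-approves* $W$ if $|A_i\cap W|\ge t$, and *$t$-disapproves* it otherwise. We write $\mathrm{FVR}(R,s,t,m)$ for the supremum, over instances with $m$ candidates, of the fraction of voters who are $s$-flexible and $t$-disapprove the chosen committee. We also let
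$$\mathrm{FVR}(R,s,t):=\sup_m\mathrm{FVR}(R,s,t,m).$$

Halpern et al. [2025] showed that the optimal value of $\mathrm{FVR}(R,s,t,m)$ is a hypergeometric tail probability. For fixed $s$ and $t$, it is exponentially small in $k$. For $t=1$, its supremum over $m$ is $(1-s)^k$.

A rule is *$t$-strategyproof* if a voter who $t$-disapproves the outcome cannot obtain a committee that she $t$-approves by changing her ballot. As before, this is equivalent to the following property:

**(S$_t$)** If the committee has at least $t$ members in $D$ and some voters change their ballots to $D$, then the new committee also has at least $t$ members in $D$.

A rule is *cardinality-strategyproof* if it is $t$-strategyproof for every $t\in[k]$. Our reduction to anonymous rules preserves all of these notions.

**Lemma 3.1.** *Let $R$ be a $k$-committee rule that is $t$-strategyproof for every $t$ in a nonempty set $\mathcal T\subseteq[k]$. Fix $m>k$, $n_0$, and $\varepsilon\in(0,1)$. There is an anonymous $k$-committee rule $R'$ for $n_0$ voters and $m$ candidates such that:*

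1. *$R'$ is $t$-strategyproof for every $t\in\mathcal T$;*
2. *for each instance of $R'$, there is an instance with the same candidates on which $R$ chooses the same committee, and in which the share of each ballot is at least $1-\varepsilon$ times its original share.*

The idea is to fix the ballots of a bounded number of influential voters and draw all other ballots independently. For suitable distributions, each event appearing in (S$_t$) then has probability close to $0$ or $1$. This lets us attach a typical outcome to the distribution itself. The details are in Appendix A.

### 3.2 Lower Bound

In the single-winner proof, two groups with disjoint ballots could not both be satisfied. We now use $\lfloor k/t\rfloor+1$ groups, and replace the pigeonhole principle with Ramsey's theorem.

**Theorem 3.2.** *Let $R$ be a $t$-strategyproof $k$-committee rule, and let $s\in(0,1)$. Then $\mathrm{FVR}(R,s,t)\ge\frac t{t+2ks}$. Moreover, if $t=1$, then*
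$$\mathrm{FVR}(R,s,1)\ge\frac1{1+ks}.$$

*Proof.* Let $g:=\lfloor k/t\rfloor$. Take positive integers $u\le v$ with $u/v>s$, and choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)u/v\ge s$. By Ramsey's theorem, there is $L$ such that every coloring of the $g$-subsets of $[L]$ with $v$ colors admits a $(g+1)$-set whose $g$-subsets all have the same color. Let $m>k$ be large enough for Lemma 2.4.

Consider an anonymous $t$-strategyproof rule for $v+gu$ voters and $m$ candidates. Define the groups $T_j\subseteq[v]$ and the standard ballots as in the proof of Theorem 2.2. Divide the other voters into $g$ groups of size $u$. For a $g$-set $I\subseteq[L]$, we say that these groups *follow $I$* if they cast the ballots $(Y_\ell)_{\ell\in I}$, one ballot per group.

For $|I|=g$, let $\mathcal O_{j,I}$ consist of the $t$-sets $E$ that are contained in the committee when $T_j$ votes $E$, the rest of $[v]$ cast their standard ballots, and the $g$ groups follow $I$. This family depends only on $(B_h)_{h\ne j}$ and $(Y_\ell)_{\ell\in I}$. Let $\mathcal O_{j,I}$ be empty for other $I$, and apply Lemma 2.4. As before, a voter with a standard ballot is $s$-flexible.

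Let $W_I$ be the committee chosen when all of $[v]$ cast their standard ballots and the $g$ groups follow $I$. We claim that for some $I$,
$$|W_I\cap B_j|<t\quad\text{for all }j\in[v].\tag{1}$$

Suppose not, and color each $I$ with an index $j$ such that $|W_I\cap B_j|\ge t$. Let $J$ be a $(g+1)$-set whose $g$-subsets all have the same color $j$. Fix $\ell\in J$ and put $I=J\setminus\{\ell\}$. By (S$_t$), any $t$-subset of $W_I\cap B_j$ belongs to $\mathcal O_{j,I}$. By Lemma 2.4, $Y_\ell$ contains some $E\in\mathcal O_{j,I}$.

Start from the instance witnessing $E\in\mathcal O_{j,I}$, and change the ballots of $T_j$ from $E$ to $Y_\ell$. By (S$_t$), the resulting committee has at least $t$ members in $Y_\ell$. In this instance, $g+1$ groups of size $u$ cast the ballots $(Y_h)_{h\in J}$, and the voters in $[v]\setminus T_j$ cast their standard ballots. By anonymity, the committee does not depend on $\ell$. It therefore has at least $t$ members in each of $g+1$ disjoint sets. Since $(g+1)t>k$, this is a contradiction, which proves (1).

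If $t=1$, then (1) says that voters $1,\dots,v$ approve no member of $W_I$. By Lemma 3.1, $\mathrm{FVR}(R,s,1)\ge\frac v{v+ku}$. Letting $u/v$ decrease to $s$ gives the second bound.

For general $t$, take $u=1$ and $v=\lceil1/s\rceil-1$. Then $1/v>s$ and $v\ge\max\{1,1/s-1\}\ge\frac1{2s}$. Each standard ballot is now a single set $B_j$, so (1) says that voters $1,\dots,v$ all $t$-disapprove $W_I$. By Lemma 3.1,
$$\mathrm{FVR}(R,s,t)\ge\frac v{v+g}\ge\frac1{1+2sk/t}=\frac t{t+2ks}.\qquad∎$$

### 3.3 An Optimal Strategyproof Rule for $t=1$

Let $R^{k,t}_{\mathrm{cover}}$ choose a committee that is $t$-approved by the most voters, breaking ties by a fixed order. For $t=1$, this is the Chamberlin–Courant rule. In general, it is approval voting applied to the expanded instance of Halpern et al., whose candidates are the committees. We analyze it with a standard exchange argument, similar to those of Aziz et al. [2017].

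**Theorem 3.3.** *The rule $R^{k,t}_{\mathrm{cover}}$ is $t$-strategyproof, and $\mathrm{FVR}(R^{k,t}_{\mathrm{cover}},s,t)\le\frac{6t^2}{ks}$ for every $s\in(0,1)$. Moreover,*
$$\mathrm{FVR}(R^{k,1}_{\mathrm{cover}},s,1)=\frac1{1+ks},$$
*so the Chamberlin–Courant rule is optimal among $1$-strategyproof rules for all $s$ simultaneously.*

*Proof.* Suppose that a voter $t$-disapproves the chosen committee $W$ and $t$-approves $W'$. A misreport can neither lower the score of $W$ nor raise that of $W'$, so $W$ still defeats $W'$. Hence the rule is $t$-strategyproof.

Fix an instance with outcome $W$, and let $r$ be the fraction of voters who are $s$-flexible and $t$-disapprove $W$. For $j\in[k]$, remove $j$ uniformly random members from $W$, add a uniformly random $j$-subset of $M$, and fill any vacant seats arbitrarily.

Let $p$ be the probability that a uniformly random $j$-subset of $M$ contains at least $t$ of $\lceil sm\rceil$ given candidates. Each voter counted by $r$ $t$-approves the new committee with probability at least $p$. A voter who $t$-approves $W$ has some $t$ approved members in it, and she remains satisfied unless one of them is removed. This happens with probability at most $tj/k$. Since $W$ has maximum score,
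$$rp\le(1-r)\,tj/k.\tag{2}$$

For $t=j=1$, we have $p\ge s$, so (2) gives $r\le\frac1{1+ks}$. Theorem 3.2 supplies the matching lower bound.

For general $t$, let $j=\lceil2t/s\rceil\le3t/s$. If $j>k$, the claimed bound exceeds $1$. Otherwise, the number of given candidates in the random $j$-subset is hypergeometric, with mean $\mu\ge2t$ and variance at most $\mu$. Chebyshev's inequality gives
$$1-p\le\frac{\mu}{(\mu/2+1)^2}\le\frac12.$$
By (2), $r\le2tj/k\le\frac{6t^2}{ks}$. ∎

### 3.4 Simultaneously Strategyproof Rules

We have so far fixed $t$. If we require strategyproofness for all $t$ at once, the guarantee no longer tends to zero as $k$ grows.

**Theorem 3.4.** *Let $R$ be a cardinality-strategyproof $k$-committee rule. For every $m>k$ and $\varepsilon\in(0,1)$, there is an instance with $m$ candidates in which at least a $\frac{1-\varepsilon}2$-fraction of the voters cast the same ballot, disapprove at most $k+k^2\log_2m$ candidates, and approve no committee member. Consequently, $\mathrm{FVR}(R,s,t)\ge1/2$ for all $s\in(0,1)$ and $t\in[k]$.*

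*Proof.* By Lemma 3.1, it suffices to consider an anonymous cardinality-strategyproof rule $F$ for two voters. We will find a committee $W$ such that a voter who reports $W$ confines the outcome to a small set. For each committee $W$, let
$$\mathcal O(W):=\{F(W,A): A\subseteq M\}.$$
Say that a set $Z\subseteq M$ *balances* $W$ if $|W'\cap Z|=|W\cap Z|$ for all $W'\in\mathcal O(W)$.

We claim that every $Z$ balances the committee $W=F(Z,M\setminus Z)$. By (S$_k$), we have $F(W,M\setminus Z)=W$ and $F(Z,W)=W$. By anonymity, also $F(W,Z)=W$. Apply strategyproofness to the second voter, first with true ballot $Z$ and then with true ballot $M\setminus Z$. For all $W'\in\mathcal O(W)$, we get
$$|W'\cap Z|\le|W\cap Z|\qquad\text{and}\qquad|W'\setminus Z|\le|W\setminus Z|.$$
Since $|W'|=|W|$, both are equalities, which proves the claim.

It follows that some committee $W$ is balanced by at least $2^m/\binom mk$ sets. Let $X$ be the union of $W$ and all committees in $\mathcal O(W)$. Greedily choose $W_1,\dots,W_d\in\mathcal O(W)$ such that $X=W\cup W_1\cup\dots\cup W_d$ and each $W_i$ contains a candidate $c_i\notin W\cup W_1\cup\dots\cup W_{i-1}$.

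A set $Z$ that balances $W$ is determined by $Z\setminus\{c_1,\dots,c_d\}$. Indeed, the equation $|W_i\cap Z|=|W\cap Z|$ involves $c_i$ but none of $c_{i+1},\dots,c_d$. These equations therefore determine, in order, whether each $c_i$ is in $Z$. Hence $2^{m-d}\ge2^m/\binom mk$, so $d\le k\log_2m$ and $|X|\le k+k^2\log_2m$.

Finally, $F(W,M\setminus X)\subseteq X$, so the second voter is unrepresented in this instance. For any fixed $s<1$, she is $s$-flexible when $m$ is large. ∎

Choosing the $k$ most approved candidates, with a fixed tie-breaking order, is cardinality-strategyproof [Peters, 2018]. This committee contains an approval winner, so its guarantee for $t=1$ is at most $\frac1{1+s}$. Theorem 3.4 is therefore tight for $t=1$ as $s\to1$.

The unrepresented voters in Theorem 3.4 cast identical ballots. The theorem thus also shows that no cardinality-strategyproof rule satisfies justified representation [Aziz et al., 2017] on all instances when $k\ge3$. This remains true if the quota $n/k$ is raised to $cn$ for any constant $c<1/2$.

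## 4 Discussion

We have determined what strategyproofness costs when a deterministic rule aims to give flexible voters a representative: the optimal guarantee changes from $(1-s)^k$ to $\frac1{1+ks}$. Although strategyproof rules can respond to flexibility in many ways, the best guarantee is attained by a rule that gives every voter the same weight.

This also bears on a concern of Halpern et al., who noted that a party's supporters may look flexible merely because it runs many candidates. For $t=1$, the proof of Theorem 3.3 works when flexibility is measured by any probability distribution over the candidates, since we can draw the new member from that distribution. The bound $\frac1{1+ks}$ therefore holds however the candidates are weighted. Theorem 3.2 shows that a strategyproof rule gains nothing in the worst case from committing to equal weights.

Several questions remain. We have not determined the exact optimum for $t\ge2$. For cardinality-strategyproof rules with $k\ge2$ and $t=1$, we know only that the optimum lies between $\max\{\frac12,\frac1{1+ks}\}$ and $\frac1{1+s}$, and we conjecture that it is the latter. Our instances are also very large, especially those from Lemma 2.4, so better guarantees may be possible in small elections. Finally, our bounds do not cover lotteries that are strategyproof only in expectation.

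## A Omitted Proofs

### A.1 Making Monotone Events Sharp

Let $\Omega:=2^M$ be the set of ballots. For $\lambda>0$, let $\Delta_\lambda$ be the set of distributions on $\Omega$ that give every ballot probability at least $\lambda$. We write $\Pr_\mu$ when all ballots that have not been fixed are drawn independently from $\mu$.

The *influence* of voter $i$ on an event $E\subseteq\Omega^n$ is the probability, over the other ballots, that membership in $E$ depends on her ballot. We use the Kahn–Kalai–Linial theorem for finite product spaces [O'Donnell, 2014, Section 10.3], in the following qualitative form. (The influences in that source agree with ours up to factors depending only on $\lambda$.)

**Theorem A.1.** *For all $\lambda,\eta,K>0$, there is $\gamma>0$, independent of $n$, with the following property. If $\mu\in\Delta_\lambda$, $\eta\le\Pr_\mu[E]\le1-\eta$, and the influences on $E$ under $\mu$ sum to at most $K$, then some voter has influence at least $\gamma$.*

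For $D\in\Omega$, call an event *$D$-monotone* if it is preserved whenever a voter changes her ballot to $D$. Fixing some voters' ballots preserves this property.

Write $\mu\preceq_D\mu'$ if $\mu'(A)\le\mu(A)$ for every $A\ne D$. In this case, a draw from $\mu'$ can be obtained from a draw from $\mu$ by sometimes replacing it with $D$. Hence $\Pr_\mu[E]\le\Pr_{\mu'}[E]$ for every $D$-monotone event $E$.

Let $\mu_\theta:=(1-\theta)\mu+\theta\mathbf 1_D$, where $\mathbf 1_D$ is the point mass on $D$. Fix $\lambda$. For $\eta\in(0,1/2)$, call a $D$-monotone event $E$ *$\eta$-sharp* if, for all $\mu\in\Delta_\lambda$,
$$\Pr\nolimits_\mu[E]\ge\eta\quad\Longrightarrow\quad\Pr\nolimits_{\mu_\eta}[E]>1-\eta.$$

**Lemma A.2.** *Let $E_1,\dots,E_d\subseteq\Omega^n$ be events, each monotone for some ballot. One can make all of them $\eta$-sharp by fixing the ballots of at most $C$ voters, where $C$ depends only on $|\Omega|,\lambda,\eta,d$.*

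*Proof.* We begin with one $D$-monotone event $E$. Let $\gamma$ be given by Theorem A.1 for the parameters $\lambda/2$, $\eta$, and $K=4/(\lambda\eta)$. Put
$$J:=\lceil4/(\lambda\gamma)\rceil,\qquad Q:=\lceil2J/(\lambda\eta)\rceil,$$
and let $\Gamma$ be the finite set of distributions whose probabilities are multiples of $1/Q$. We use the potential $\sum_{\nu\in\Gamma}\Pr_\nu[E]$.

Suppose that sharpness fails at $\mu\in\Delta_\lambda$. For $\theta\in[0,\eta]$, we have $\mu_\theta\in\Delta_{\lambda/2}$, and the nondecreasing function $p(\theta):=\Pr_{\mu_\theta}[E]$ takes values in $[\eta,1-\eta]$. Divide $[0,\eta]$ into $J$ equal intervals. On one of them, $p$ increases by at most $1/J$. By the mean value theorem, its first half contains a point $\theta$ with $p'(\theta)\le2/\eta$. Let $\theta^+$ be the right endpoint of this interval.

Define
$$\beta_i:=\Pr\nolimits_{\mu_\theta}[E\mid A_i=D]-p(\theta)\ge0.$$
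Differentiating the product measure gives $p'(\theta)=\frac1{1-\theta}\sum_i\beta_i$, so $\sum_i\beta_i\le2/\eta$.

Whenever membership in $E$ depends on voter $i$'s ballot, the ballot $D$ yields membership and some other ballot does not. Hence $\beta_i$ is at least $\lambda/2$ times her influence under $\mu_\theta$. The influences therefore sum to at most $K$. By Theorem A.1, some voter $i$ has $\beta_i\ge\lambda\gamma/2\ge2/J$.

For every $A\ne D$, we have
$$\mu_\theta(A)-\mu_{\theta^+}(A)\ge\frac{\lambda\eta}{2J}\ge\frac1Q.$$
There is thus $\nu\in\Gamma$ with $\mu_\theta\preceq_D\nu\preceq_D\mu_{\theta^+}$. For this distribution,
$$\Pr\nolimits_\nu[E\mid A_i=D]\ \ge\ p(\theta)+\frac2J\ \ge\ p(\theta^+)+\frac1J\ \ge\ \Pr\nolimits_\nu[E]+\frac1J.$$
Fixing $A_i=D$ decreases no term of the potential and increases this term by at least $1/J$. We repeat the argument on the restricted event. After at most $C_1(\eta):=J|\Gamma|$ steps, the event is $\eta$-sharp.

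To handle several events, we observe that sharpness survives a few further fixings. Suppose that $E$ is $\eta'$-sharp, where $\eta'\le\eta(\lambda/2)^c$, and that at most $c$ more ballots are fixed arbitrarily. If the restricted event has probability at least $\eta$ under $\mu\in\Delta_\lambda$, then $\Pr_\mu[E]\ge\eta\lambda^c\ge\eta'$. So $E$ fails with probability less than $\eta'$ under $\mu_{\eta'}$, and hence also under $\mu_\eta$. Under $\mu_\eta$, the restricted event then fails with probability less than $\eta'(\lambda/2)^{-c}\le\eta$. It is therefore $\eta$-sharp.

Now set $\eta_d:=\eta$ and, for $e=d-1,\dots,1$,
$$\eta_e:=\eta\,(\lambda/2)^{C_1(\eta_{e+1})+\dots+C_1(\eta_d)}.$$
For $e=1,\dots,d$ in order, fix further voters to make the current restriction of $E_e$ $\eta_e$-sharp. By the observation, all events are $\eta$-sharp at the end. ∎

### A.2 Proof of Lemma 3.1

Let $\omega:=|\Omega|$ and $\lambda:=\varepsilon/(4\omega)$. Let $\Pi$ be the finite set of ballot distributions of instances with $n_0$ voters.

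Consider $R$ with $n$ voters. For $D\in\Omega$ and $t\in\mathcal T$, let $E_{D,t}$ be the event that the committee has at least $t$ members in $D$. By (S$_t$), this event is $D$-monotone. There are $d:=\omega|\mathcal T|$ such events.

We will take $\eta$ small in terms of $m,k,n_0,\varepsilon$, and then take $n$ large. Use Lemma A.2 to make all $d$ events $\eta$-sharp by fixing at most $C$ ballots. All probabilities below refer to the restricted events.

**Choosing the distributions.** For $\nu\in\Delta_{1/(2\omega)}$ and $\pi\in\Pi$, define
$$\mu^{\pi,\nu}:=(1-\varepsilon/2)\,\pi+(\varepsilon/2)\,\nu\ \in\Delta_\lambda.$$
Call $\nu$ *bad* for $(\pi,D,t)$ if $E_{D,t}$ has probability in $[\eta,1-\eta]$ under $\mu^{\pi,\nu}$.

Let $z_D\in\mathbb R^\Omega$ have entry $\omega-1$ at $D$ and $-1$ elsewhere. Suppose that $\nu$ is bad and that $\nu'=\nu+xz_D\in\Delta_{1/(2\omega)}$ with $x\ge2\eta/\varepsilon$. For all $A\ne D$,
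$$\mu^{\pi,\nu'}(A)\le\mu^{\pi,\nu}(A)-\eta\le(1-\eta)\,\mu^{\pi,\nu}(A).$$
By sharpness and monotonicity, $E_{D,t}$ has probability greater than $1-\eta$ under $\mu^{\pi,\nu'}$. So $\nu'$ is not bad.

Thus, on each line parallel to $z_D$, the bad points lie in an interval of parameter length at most $2\eta/\varepsilon$. By Fubini's theorem, they occupy at most a $(c_\omega\eta/\varepsilon)$-fraction of the simplex $\Delta_{1/(2\omega)}$, where $c_\omega$ depends only on $\omega$. Choose $\eta$ so that
$$d\,|\Pi|\,c_\omega\eta/\varepsilon<1\qquad\text{and}\qquad d\eta<1/2.$$
Then some $\nu$ is bad for no triple. Fix it, and write $\mu^\pi:=\mu^{\pi,\nu}$. Call an event *likely at $\pi$* if its probability under $\mu^\pi$ exceeds $1-\eta$. For each $\pi,D,t$, either $E_{D,t}$ or its complement is likely at $\pi$.

**Defining the rule.** Fix $\pi\in\Pi$ and draw the unfixed ballots from $\mu^\pi$. With probability greater than $1/2$, the events $E_{D,t}$ that occur are exactly those that are likely at $\pi$.

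Since $\mu^\pi(A)\ge(1-\varepsilon/2)\pi(A)$ and $C$ does not depend on $n$, Chebyshev's inequality shows that for large $n$, with probability greater than $1/2$, every ballot $A$ is cast by at least $(1-\varepsilon)\pi(A)n$ voters. The required size of $n$ depends neither on $\nu$ nor on which ballots were fixed.

For each $\pi$, choose an instance $\mathbf A^\pi$ with both properties. On an instance with $n_0$ voters and ballot distribution $\pi$, let $R'$ return $R(\mathbf A^\pi)$. This rule is anonymous and satisfies the second requirement of the lemma.

**Strategyproofness.** Let $t\in\mathcal T$, and suppose that $R(\mathbf A^\pi)$ has at least $t$ members in $D$. Then $E_{D,t}$ is likely at $\pi$. If one of the $n_0$ voters changes her ballot to $D$, the new distribution $\pi'$ satisfies $\mu^\pi\preceq_D\mu^{\pi'}$. Hence $E_{D,t}$ is likely at $\pi'$, and $R(\mathbf A^{\pi'})$ also has at least $t$ members in $D$. So $R'$ satisfies (S$_t$). ∎
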